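# Tight Bounds on Noise Accumulation in Differentially Private Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed online learning algorithm of Li, Zhou, Chen and Jiang, $m$ learners add Laplace noise to their $n$-dimensional parameters, average them over a time-variant network, and take projected subgradient steps. We determine how much of this noise the network removes. Let $M$ be the worst-case mixing time. Without constraints, noise of unit variance separates the learners by $\Theta(\sqrt{Mn/m})$ on the worst network fixed in advance. An adversary who reads every message and rewires the network raises this to $\Theta(\sqrt{Mn/m}+\sqrt M)$, so its gain does not depend on the dimension. A projection raises it to $\Theta(\sqrt{Mn})$ with no such adversary. We then show that the worst-case regret of the algorithm for $L$-Lipschitz, $\lambda$-strongly convex losses has order $\frac{mL^2}{\lambda}(M+n^2/\epsilon^2)\log T$. This disproves the stated $1/\epsilon$ dependence and shows that the noise is averaged over one hop only. Moving the projection out of the averaging loop divides the privacy term by $m$, at the price of one further term on adaptive networks.

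## 1 Introduction

Organizations that train a common model on streaming records often cannot pool those records. Each one keeps its own parameter, averages it with those of its current neighbors, and perturbs every outgoing message to obtain differential privacy [2]. The perturbations are independent, so one hopes that a large network will cancel most of them.

Li et al. [1] proposed a distributed online learning algorithm of this kind. Their Lemma 4 bounds the disagreement among the learners, and their Theorem 2 turns this into a regret bound. Write $M=m^2N/\eta$, where $\eta$ is the smallest positive weight and the network is connected over every $N$ rounds. For noise of unit variance, their disagreement bound has order $mM\sqrt n$. Their regret bound has leading order $mL^2\Lambda\sum_t\alpha_t$, where $\alpha_t$ is the stepsize and $\Lambda=mM(1+n/\epsilon)$. We ask how far these two bounds can be improved.

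Two features of the algorithm obstruct the usual cancellation argument. First, the links vary with time and the messages are public, so the links may depend on the noise that they are about to average. The analysis in [1] is pathwise and permits this dependence. Second, noisy points are projected onto the feasible set, which can turn centered noise into drift. We determine the cost of each feature.

Our contributions are as follows.

- **A dimension-free cost of adaptivity.** For any class of doubly stochastic networks, dependence on the noise adds to the disagreement bound only a term that is independent of $n$ (Theorem 1). For the networks of [1], this improves the standard contraction bound $O(\sqrt{Mn})$ by a factor of $\sqrt{\min\{m,n\}}$.

- **Matching examples.** We obtain the following worst-case disagreement, up to absolute constants (Theorem 2).

| | Network fixed in advance | Adaptive network |
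|---|---|---|
| No constraint | $\sqrt{Mn/m}$ | $\sqrt{Mn/m}+\sqrt M$ |
| Convex constraint, $n\ge2$ | $\sqrt{Mn}$ | $\sqrt{Mn}$ |

- **The exact order of the regret.** The correct coefficient is $\Lambda=M+n^2/\epsilon^2$ (Theorems 3 and 4). On every network fixed in advance in which each learner averages $d$ messages equally, the privacy term is $n^2/(d\epsilon^2)$, however large $m$ is.

- **A repair.** For private dual averaging, the privacy term falls to $n^2/(m\epsilon^2)$. Adaptive networks add $\sqrt{nM}/\epsilon$, and this term is necessary (Theorem 5).

Section 2 reviews related work, and Section 3 fixes the model. Section 4 proves the disagreement bounds and the regret bounds. Section 5 applies the results to dual averaging, and Section 6 concludes.

## 2 Related Work

The algorithm of [1] adds output perturbation to the projected consensus methods of Ram et al. [3] and Yan et al. [4]. Huang et al. [5] studied a private offline relative and proved accuracy of order $1/\epsilon^2$. Cheng et al. [6] combined Laplace noise with the distributed dual averaging of Duchi et al. [7]. Our Algorithm 2 is a method of that type, and our contribution to it is the analysis. Wan et al. [8] obtained nearly optimal non-private regret with a different method, based on blocking and accelerated gossip. We know of no earlier matching lower bound for the privacy term of the projected method.

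For consensus with additive noise on a fixed network, Xiao et al. [9] and Jadbabaie and Olshevsky [10] gave exact formulas for the steady state. Vogels et al. [11] showed that the effect of topology on stochastic optimization can be much milder than the spectral gap suggests. For time-variant networks, Nedić et al. [12] proved the sharp contraction rate. Saloff-Coste and Zúñiga [13] and Sauerwald and Zanetti [14] proved finer mixing estimates. Our Lemma 1 uses the Nash-inequality method of [13], and we regard the upper left entry of the table as essentially known.

Those variance calculations require the weights to be independent of the noise. Lobel et al. [15] proved convergence of distributed optimization with state-dependent links. For the size of the noise under arbitrary state-dependent links, the best bound we know is the root-mean-square bound $O(\sqrt{Mn})$ that follows from [12]. Our improvement combines a classical majorization argument with a Chevet-type inequality of Adamczak et al. [18].

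For smooth unconstrained problems, distributed stochastic gradient descent asymptotically divides the noise variance by $m$; see Pu et al. [16]. Yuan et al. [17] observed that averaging primal iterates behaves poorly in federated composite optimization, and they recommended dual averaging. Our cone example proves that a projection can remove the factor $m$ permanently, even when all learners have the same loss.

## 3 Preliminaries

**Notation:** The learners' vectors are the rows of $m\times n$ matrices, with $m\ge2$. Thus $w_t$ has rows $w_t^i$ and row average $\bar w_t$. For a vector $z$, $z[1]$ is its first coordinate and $z_\perp$ collects the others. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The projection onto $W$, applied row by row, is $\mathrm{Pro}$. The letters $C,c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

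**Losses and Networks:** We make two assumptions.

**Assumption 1.** The set $W\subseteq\mathbb R^n$ is closed and convex, contains $0$, and has diameter at most $R$. The losses $f_t^i$ are fixed in advance. They are convex and $L$-Lipschitz on $\mathbb R^n$, and $\lambda$-strongly convex on $W$ for some $\lambda\ge0$. Subgradients are selected by a fixed measurable rule.

The Lipschitz condition is imposed outside $W$ because the algorithm of [1] queries noisy points. The assumption forces $\lambda\operatorname{diam}(W)\le4L$, so we take $\lambda R\le4L$.

**Assumption 2.** Each matrix $A_t=(a_{ij}(t))$ is doubly stochastic with positive diagonal, and its positive entries are at least $\eta$. The union of the communication graphs of any $N$ consecutive rounds is strongly connected.

This is the standard condition [3], [12] behind the mixing lemma used in [1]. We put $M=m^2N/\eta$.

A network is *oblivious* if its matrices are fixed in advance. It is *adaptive* if $A_t$ may be any measurable function of the broadcasts in rounds $1,\dots,t$, with Assumption 2 holding for every outcome. For fixed losses, those broadcasts and the noise in them determine each other.

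**Differential Privacy:** We protect the whole transcript.

**Definition 1.** An algorithm is $\epsilon$-differentially private if changing one loss $f_t^i$ changes the probability of any set of broadcast sequences by a factor of at most $e^\epsilon$.

Let $\xi_1,\xi_2,\dots$ be independent $m\times n$ matrices with independent centered Laplace entries of variance one. Put $\kappa=\sqrt{8n}/\epsilon$. Every linear combination of these entries has kurtosis at most $6$. Hence, by the Cauchy–Schwarz and Hölder inequalities, every vector $Z$ that is a linear function of finitely many entries satisfies

$$
\mathbb E\|Z\|^4\le6(\mathbb E\|Z\|^2)^2,\qquad \mathbb E\|Z\|\ge\big(\mathbb E\|Z\|^2/6\big)^{1/2}. \tag{1}
$$

**Two Known Results:** For $x\in\mathbb R^m$, let $V(x)=\sum_i(x_i-\bar x)^2$. Let $\mathcal E(x)$ be the sum of the squared gaps between consecutive entries of $x$ in sorted order.

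**Fact 1 ([12]).** If $N$ consecutive matrices of a sequence satisfying Assumption 2 take $x$ to $x'$, then $V(x')\le V(x)-\frac\eta2\mathcal E(x)$.

**Fact 2 ([18], special case).** Let $\Gamma$ be a $d\times n$ matrix whose entries are independent, symmetric and log-concave, with variance one. Let $S\subset\mathbb R^d$ be a symmetric convex body, and let $\zeta\in\mathbb R^d$ have independent centered Laplace entries of variance one. Then

$$
\mathbb E\sup_{p\in S}\|\Gamma^\top p\|\le C\Big(\sqrt n\,\sup_{p\in S}\|p\|+\mathbb E\sup_{p\in S}\langle p,\zeta\rangle\Big).
$$

## 4 Noise Accumulation in Private Distributed Online Learning

Algorithm 1 is the $\epsilon$-differentially private algorithm of [1], started at the origin and with the same noise level.

> **Algorithm 1: Private projected subgradient method [1]**
>
> Set $w_1=0$ and $s_t=\kappa L\alpha_t$. In round $t$, each learner $i$:
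> 1. predicts with $w_t^i$ and broadcasts $w_t^i+s_t\xi_t^i$;
> 2. forms $b_t^i=\sum_ja_{ij}(t)(w_t^j+s_t\xi_t^j)$;
> 3. takes $g_t^i\in\partial f_t^i(b_t^i)$ and sets $w_{t+1}^i=\mathrm{Pro}[b_t^i-\alpha_{t+1}g_t^i]$.

**Definition 2.** The regret is

$$
\mathcal R_T=\max_j\ \mathbb E\sum_{t=1}^T\sum_{i=1}^mf_t^i(w_t^j)-\min_{u\in W}\sum_{t=1}^T\sum_{i=1}^mf_t^i(u).
$$

To isolate the noise, we remove the gradients and normalize the variance.

**Definition 3.** For a closed convex set $W\ni0$, possibly unbounded, the *noise process* and its *disagreement* are

$$
x_1=0,\qquad x_{t+1}=\mathrm{Pro}[A_t(x_t+\xi_t)],\qquad D=\sup_t\max_i\mathbb E\|x_t^i-\bar x_t\|. \tag{2}
$$

### 4.1 Upper Bounds on the Disagreement

Let $\phi(t,r)=A_{t-1}\cdots A_r$, with $\phi(t,t)=I$. Let $p^i(t,r)$ be the $i$-th row of $\phi(t,r)$ minus the uniform probability vector. A positive nonincreasing function $\delta$ is a *mixing profile* if $\|p^i(t,r)\|\le\delta(t-r)$ for all $i$, all $r\le t$, and all outcomes.

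**Lemma 1.** Under Assumption 2, a mixing profile is

$$
\delta(k)=\frac3{\sqrt m}\Big(\frac M{k+1}\Big)^{1/4}e^{-k/(8M)}.
$$

*Proof.* A row of $\phi(t,r)$ is obtained from a coordinate vector by applying the transposed matrices in reverse order. These also satisfy Assumption 2.

Let $\pi$ be a probability vector with $V=V(\pi)>0$ and $\mathcal E=\mathcal E(\pi)$. Sort it in decreasing order and put $h_i=\pi_i-1/m$. Since $|h_i|\le h_1-h_m\le\sqrt{m\mathcal E}$, we have $\mathcal E\ge V/m^2$.

Also, $V=\langle h,\pi\rangle\le h_1$, $h_j\le1/j$ and $h_m\le0$. Thus $V\le\sqrt{(j-1)\mathcal E}+1/j$ for every integer $j\ge1$. The choice $j=\lceil2/V\rceil$ gives $\mathcal E\ge V^3/8$.

By Fact 1, any $N$ consecutive rounds therefore multiply $V$ by at most $1-\eta/(2m^2)$ and increase $V^{-2}$ by at least $\eta/8$. Initially $V\le1$, and no round increases it. Apply each of the two estimates to $J=\lfloor k/(2N)\rfloor$ periods of $N$ rounds. After $k$ rounds,

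$$
\sqrt V\le(1+\eta J/8)^{-1/4}e^{-\eta J/(4m^2)}\le\delta(k).\qquad\blacksquare
$$

Summing this profile gives, for $1/2\le a\le2$,

$$
\sum_{k\ge0}\delta(k)^2\le\frac{CM}m,\qquad \sqrt m\sum_{k\ge0}\delta(k)\le CM,\qquad \sqrt m\sum_{l\ge0}2^{al}\delta(2^l-1)\le CM^a. \tag{3}
$$

We next split the past into dyadic blocks. Fix $t$ and put $t_l=\max\{1,t+1-2^l\}$. For each $l\ge0$ with $t_l>1$, block $l$ consists of the $k_l\le2^l$ rounds $t_{l+1}\le r<t_l$. For any sequence of matrices with $w_1=0$, telescoping gives

$$
w_t^i-\bar w_t=\sum_lY_l^\top p^i(t,t_l),\qquad Y_l=w_{t_l}-\phi(t_l,t_{l+1})w_{t_{l+1}}. \tag{4}
$$

For the noise process with $W=\mathbb R^n$, the matrix $Y_l$ results from running $Y\leftarrow A_r(Y+\xi_r)$ through block $l$, starting at zero. The next lemma compares $Y_l$ with the plain sum $S_l$ of the matrices $\xi_r$ in that block.

**Lemma 2.** Consider the noise process with $W=\mathbb R^n$ and adaptive doubly stochastic matrices. Let $\Phi$ be a seminorm on tuples of $m\times n$ matrices that is unchanged when the rows of any one argument are permuted. Then

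$$
\mathbb E\,\Phi(Y_0,Y_1,\dots)\le\mathbb E\,\Phi(S_0,S_1,\dots).
$$

*Proof.* Replace $A_{t-1},A_{t-2},\dots,A_1$ by the identity, one at a time and in this order. We show that no replacement decreases the expectation.

When $A_r$ is to be replaced, condition on $\xi_1,\dots,\xi_r$. This fixes $A_r$ and the arguments belonging to earlier blocks. The block containing $r$ has argument $A_rZ+\Xi$ before the replacement and $Z+\Xi$ after it. Here $Z$ is fixed and $\Xi$ is the sum of the remaining noise in that block. The arguments of later blocks are sums of independent future noise.

The conditional expectation $\psi(Z)=\mathbb E\,\Phi(\dots,Z+\Xi,\dots)$ is convex in $Z$. It is invariant under row permutations, because both $\Phi$ and the law of $\Xi$ are. By Birkhoff's theorem, $A_r$ is a convex combination of permutation matrices. Hence $\psi(A_rZ)\le\psi(Z)$. $\blacksquare$

**Theorem 1 (Cost of adaptivity).** Let $W=\mathbb R^n$. Let the matrices be adaptive and doubly stochastic, with any mixing profile $\delta$; Assumption 2 is not required. For every $t$,

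$$
\mathbb E\max_i\|x_t^i-\bar x_t\|\le C\Big(n\sum_{k\ge0}\delta(k)^2\Big)^{1/2}+C\sum_{l\ge0}2^{l/2}\log\big(1+\sqrt m\,\delta(2^l-1)\big).
$$

*Proof.* Write $\delta_l=\delta(2^l-1)$, and define

$$
P_l=\{p\in\mathbb R^m:\|p\|_1\le2,\ \|p\|\le\delta_l\},\qquad \Phi(Y_0,Y_1,\dots)=\sup_{p_l\in P_l}\Big\|\sum_lY_l^\top p_l\Big\|.
$$

By (4), $\max_i\|x_t^i-\bar x_t\|\le\Phi(Y_0,Y_1,\dots)$. Each $P_l$ is symmetric and permutation invariant, so Lemma 2 lets us replace every $Y_l$ by $S_l$.

The entries of the matrices $S_l/\sqrt{k_l}$ are independent, symmetric and log-concave, with variance one. Stack these matrices and apply Fact 2 to the product of the sets $\sqrt{k_l}P_l$. This yields

$$
\mathbb E\,\Phi(S_0,S_1,\dots)\le C\Big(n\sum_l2^l\delta_l^2\Big)^{1/2}+C\sum_l2^{l/2}\,\mathbb E\sup_{p\in P_l}\langle p,\zeta\rangle.
$$

Monotonicity gives $\sum_l2^l\delta_l^2\le2\sum_k\delta(k)^2$.

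For $z\ge0$, we have $\mathbb E(|\zeta_i|-z)_+^2=e^{-\sqrt2z}$. Truncate $\zeta$ at level $z$. Use the $\ell_1$ constraint for the truncated part and the $\ell_2$ constraint for the remainder. Then

$$
\mathbb E\sup_{p\in P_l}\langle p,\zeta\rangle\le2z+\delta_l\sqrt m\,e^{-z/\sqrt2}.
$$

At $z=\sqrt2\log(1+\delta_l\sqrt m)$, this is at most $4\log(1+\delta_l\sqrt m)$. $\blacksquare$

The first term in Theorem 1 is the usual variance bound for an oblivious network. The second does not involve $n$. For example, suppose that every $A_t$ contracts mean-zero vectors by a factor $1-\gamma$. We may then assume $\delta(k)\le e^{-\gamma k}$, and the second term is $O(\gamma^{-1/2}\log^{3/2}m)$. The contraction argument gives $\sqrt{n/\gamma}$.

We now allow projections and gradients. For an oblivious network, let $q$ be an upper bound on $\sum_ja_{ij}(t)^2$ over all $i,t$. For an adaptive network, put $q=1$. In either case, any matrix $Z$ determined by $\xi_1,\dots,\xi_{t-1}$ satisfies

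$$
\mathbb E\|A_t(Z+s_t\xi_t)\|_F^2\le\mathbb E\|Z\|_F^2+qmns_t^2. \tag{5}
$$

For an oblivious network, expand the square. For an adaptive one, first use that $A_t$ has operator norm one.

**Lemma 3.** For Algorithm 1 with nonincreasing stepsizes and for $r\le t$,

$$
\big(\mathbb E\|w_t-\phi(t,r)w_r\|_F^2\big)^{1/2}\le\sqrt m\,\Big(s_r\sqrt{qn(t-r)}+L\alpha_r(t-r)\Big). \tag{6}
$$

If also $\alpha_r\le(1+(t-r)/M)\alpha_t$ for all $r\le t$, then

$$
\Big(\mathbb E\max_i\|w_t^i-\bar w_t\|^2\Big)^{1/2}\le C\big(s_t\sqrt{qnM}+L\alpha_tM\big). \tag{7}
$$

Both bounds hold for the noise process with $s_t=1$ and with the terms containing $L$ omitted.

*Proof.* Let $e_k=w_k-\phi(k,r)w_r$ and $u_k=(\mathbb E\|e_k\|_F^2)^{1/2}$. The rows of $\phi(k+1,r)w_r$ lie in $W$, so nonexpansiveness of the projection gives

$$
\|e_{k+1}\|_F\le\|A_k(e_k+s_k\xi_k)\|_F+\sqrt mL\alpha_r.
$$

By (5), $u_{k+1}\le(u_k^2+qmns_r^2)^{1/2}+\sqrt mL\alpha_r$. Induction from $u_r=0$ proves (6).

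Apply (6) to each $Y_l$ in (4). The left side of (7) is at most

$$
\sqrt m\sum_l\delta(2^l-1)\Big(1+\frac{2^{l+1}}M\Big)\big(s_t\sqrt{qn}\,2^{l/2}+L\alpha_t2^l\big),
$$

and (3) finishes the proof. $\blacksquare$

### 4.2 Lower Bounds on the Disagreement

In this subsection, $m\ge m_0$ and $\eta\le\eta_0\le1/6$, where $m_0$ and $\eta_0$ are suitable absolute constants.

Let $\mathcal L$ be the Laplacian of the path $1,2,\dots,m$. The *slow path* uses $A_t=I-\eta\mathcal L$ when $N$ divides $t$, and $A_t=I$ otherwise. The vector $v_i=\cos(\pi(i-\frac12)/m)$ satisfies

$$
\sum_iv_i=0,\qquad\|v\|^2=\frac m2,\qquad(I-\eta\mathcal L)v=(1-\gamma)v,\quad0<\gamma\le\frac{10\eta}{m^2}. \tag{8}
$$

**Lemma 4.** For $W=\mathbb R^n$, the slow path has $D\ge c\sqrt{Mn/m}$.

*Proof.* Take $k=\lfloor M/20\rfloor$. In $x_{k+1}^\top v$, each vector $\xi_r^\top v$ with $r\le k$ has coefficient at least $1-\gamma k/N\ge1/2$. Thus $\mathbb E\|x_{k+1}^\top v\|^2\ge kmn/8$. Since $v$ has mean zero and $|v_i|\le1$, we also have $\mathbb E\|x_{k+1}^\top v\|\le mD$. Now apply (1). $\blacksquare$

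The *sorting network* is an adaptive version of the slow path. Whenever $N$ divides $t$, it lays the path along the order of the first coordinates of $x_t+\xi_t$.

**Lemma 5.** For $W=\mathbb R^n$, the sorting network satisfies

$$
\liminf_{T\to\infty}\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbb E\|x_t^i-\bar x_t\|\ge c\sqrt M.
$$

*Proof.* We consider first coordinates only. Put $\sigma=\sqrt{N/\eta}$, so that $m\sigma=\sqrt M$. We show that, on average, each learner has $O(1)$ others within distance $\sigma$.

Let $X_k\in\mathbb R^m$ be the state after $kN$ rounds. The next period adds independent noise of variance $\eta\sigma^2$ to each entry, giving $X_k^+$. It then applies the sorted path, giving $X_{k+1}$. For $x\in\mathbb R^m$, define

$$
\nu_x(y)=\#\{i:|y-x_i|<\sigma\},\qquad Q(x)=\frac1\sigma\int\nu_x^2=\sum_{i,j}\Big(2-\frac{|x_i-x_j|}\sigma\Big)_+\ge2m.
$$

Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{1,z/\sigma\}\}$. Our potential is $\Psi(x)=\sum_{i<j}\psi(x_i-x_j)$.

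*The noise increases $\Psi$.* The difference $\zeta$ of two learners' noise in one period is symmetric with variance $2\eta\sigma^2$. By (1),

$$
\mathbb E\min\{\zeta^2,\sigma^2\}\ge\mathbb E\zeta^2-\frac{\mathbb E\zeta^4}{4\sigma^2}\ge2\eta\sigma^2-6\eta^2\sigma^2\ge\eta\sigma^2.
$$

If $|z|\le\sigma$, then $\psi''=1/\sigma$ on an interval of length $\sigma$ on at least one side of $z$. Hence $\mathbb E\psi(z+\zeta)-\psi(z)\ge\eta\sigma/4$. For other $z$, this difference is nonnegative by convexity.

Partition the line into cells of length $\sigma$, and let $n_a$ count the entries of $X_k$ in cell $a$. Entries at distance less than $2\sigma$ lie at most two cells apart, so $Q(X_k)\le10\sum_an_a^2$. At least $(\sum_an_a^2-m)/2$ unordered pairs are within distance $\sigma$. Therefore

$$
\mathbb E[\Psi(X_k^+)-\Psi(X_k)]\ge\frac{\eta\sigma}8\Big(\frac{\mathbb EQ(X_k)}{10}-m\Big). \tag{9}
$$

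*The averaging decreases $\Psi$ slowly.* We have $\partial_i\Psi(x)=F(x_i)$, where $F(y)=\sum_j\psi'(y-x_j)$ and $F'=\nu_x/\sigma$ almost everywhere. Let $G$ range over the intervals between consecutive sorted entries of $x$. By convexity, the sorted path lowers $\Psi$ by at most

$$
\eta\sum_G|G|\,\frac1\sigma\int_G\nu_x.
$$

Within $G$, the function $\nu_x$ is supported within distance $\sigma$ of the two endpoints. Thus $(\sigma^{-1}\int_G\nu_x)^2\le2\sigma^{-1}\int_G\nu_x^2$. Cauchy–Schwarz gives

$$
\Psi(X_k^+)-\Psi(X_{k+1})\le\eta\sqrt{2\,\mathcal E(X_k^+)\,Q(X_k^+)}. \tag{10}
$$

We bound the two factors. Since $0\preceq\mathcal L\preceq4I$, the sorted path lowers $V$ by at least $\eta\mathcal E(X_k^+)$. The noise of one period raises $\mathbb EV$ by at most $m\eta\sigma^2$. As $X_0=0$, the average of $\mathbb E\mathcal E(X_k^+)$ over $0\le k<J$ is at most $m\sigma^2$.

Given $X_k$, the variable $\nu_{X_k^+}(y)$ is a sum of independent indicators, so its variance is at most its mean. That mean, as a function of $y$, is the convolution of $\nu_{X_k}$ with a probability law. Convolution does not increase the $L^2$ norm. Hence

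$$
\mathbb EQ(X_k^+)\le\mathbb EQ(X_k)+2m\le2\,\mathbb EQ(X_k).
$$

*The two effects balance.* Let $\bar Q$ be the average of $\mathbb EQ(X_k)$ over $0\le k<J$. By (7), $\mathbb E\Psi(X_J)$ is bounded in $J$. Averaging (9) and (10), and using Cauchy–Schwarz, we obtain

$$
\bar Q/10-m\le16\sqrt{m\bar Q}+o(1)\qquad(J\to\infty).
$$

Thus $\bar Q\le Cm$ for all large $J$.

Finally, let $S(x)=\frac1m\sum_i|x_i-\bar x|$. At least $m/2$ entries lie within $2S(x)$ of $\bar x$. So $\nu_x$ has integral at least $m\sigma$ over an interval of length $4S(x)+2\sigma$. By Cauchy–Schwarz,

$$
4S(x)+2\sigma\ge m^2\sigma/Q(x).
$$

Jensen's inequality now shows that the average of $\mathbb ES(X_k)$ is at least $cm\sigma$ when $m\ge m_0$. Between two averaging rounds, $\mathbb ES$ cannot decrease, because $S$ is convex and only centered noise is added. $\blacksquare$

Our third example uses the cone $\mathcal C_\theta=\{z:\|z_\perp\|\le\theta z[1]\}$. Its projection converts transverse noise into motion along the axis:

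$$
\mathrm{Pro}_{\mathcal C_\theta}(z)[1]\ge\frac{z[1]+\theta\|z_\perp\|}{1+\theta^2}. \tag{11}
$$

Inside the cone, (11) is the defining inequality. Outside it, the left side equals the positive part of the right side.

We also use that $\mathbb E\|z+Z\|\ge\mathbb E\|Z\|$ for symmetric $Z$. With (1), this shows that for deterministic $A_t$ and any $z$ independent of $\xi_t$,

$$
\mathbb E\|z+(A_t\xi_t)^i_\perp\|\ge\sqrt{q_i(t)(n-1)/6},\qquad q_i(t)=\sum_ja_{ij}(t)^2. \tag{12}
$$

**Lemma 6.** For $n\ge2$, there are an oblivious network and a cone $W$ with $D\ge c\sqrt{Mn}$.

*Proof.* Let $K=12800$. Form $\lfloor m/(2K)\rfloor$ groups of $K$ learners, and let every remaining learner be a group of size one. Arrange the groups in a line, with all singletons on the left. Let $B$ average uniformly within each group. Let $\mathcal L'$ be the Laplacian of the path through one representative of each group.

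Use $A_t=B-\eta\mathcal L'$ when $N$ divides $t$, and $A_t=B$ otherwise. Assumption 2 holds for $\eta\le1/(3K)$. Singletons have $q_i(t)\ge1/4$, and all other learners have $q_i(t)\le1/K$.

Put $k=\lfloor M/(32K^3)\rfloor\ge1$, $\theta=k^{-1/2}$ and $W=\mathcal C_\theta$. Row $i$ of $\phi(k+1,r)$ is the law of a random walk started at $i$. Suppose that $i$ belongs to an end group, and measure the distance from it in groups. The expected squared distance increases by at most $2\eta$ in each round divisible by $N$, and it is unchanged in other rounds. Groups of the other kind are at distance at least $m/(4K)$. By Markov's inequality, the row gives them total weight at most $32K^2k/M\le1/K$.

Nonexpansiveness, (11) and (12) give

$$
\mathbb E\|x_{t+1}^i\|^2\le\sum_ja_{ij}(t)\,\mathbb E\|x_t^j\|^2+nq_i(t),
$$

$$
(1+\theta^2)\,\mathbb Ex_{t+1}^i[1]\ge\sum_ja_{ij}(t)\,\mathbb Ex_t^j[1]+\theta\sqrt{q_i(t)(n-1)/6}.
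$$

Unroll the first inequality for a learner $i$ in the rightmost group. This gives $\mathbb E\|x_{k+1}^i\|\le\sqrt{2kn/K}=\sqrt{kn}/80$.

Unroll the second inequality for the leftmost learner $i'$. We have $(1+\theta^2)^k\le e$, and the singletons carry weight at least $1/2$ at each step. Thus

$$
\mathbb Ex_{k+1}^{i'}[1]\ge\frac{k\theta}{4e}\sqrt{\frac{n-1}6}\ge\frac{\sqrt{kn}}{40}.
$$

These two learners are at expected distance at least $\sqrt{kn}/80$, so $D\ge\sqrt{kn}/160$. $\blacksquare$

Intersecting the cone with a large ball gives a bounded example, by dominated convergence.

**Theorem 2 (Worst-case disagreement).** Let $m\ge m_0$ and $\eta\le\eta_0$. Under Assumption 2:

1. For $W=\mathbb R^n$ and oblivious networks, $\sup D\asymp\sqrt{Mn/m}$.
2. For $W=\mathbb R^n$ and adaptive networks, $\sup D\asymp\sqrt{Mn/m}+\sqrt M$.
3. For $n\ge2$ and the worst closed convex $W$, $\sup D\asymp\sqrt{Mn}$, for both kinds of network.

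The upper bounds hold for all $m$ and $\eta$.

*Proof.* In the first case, $x_t^i-\bar x_t=\sum_{r<t}\xi_r^\top p^i(t,r)$ has second moment at most $n\sum_k\delta(k)^2\le CnM/m$. The second upper bound follows from Theorem 1, (3) and $\log(1+z)\le z$. The third is (7). Lemmas 4–6 give the lower bounds. $\blacksquare$

### 4.3 Regret Analysis

For the upper bound, we use the stepsizes

$$
\alpha_t=\Big(\frac1{\alpha_1}+\frac{\lambda(t-1)}2\Big)^{-1},\qquad\lambda\alpha_1M\le2. \tag{13}
$$

They satisfy the hypothesis of (7). We also need an inequality for subgradients taken outside $W$. For $z,u\in W$, $b\in\mathbb R^n$ and $g\in\partial f(b)$, Assumption 1 gives

$$
\langle g,b-u\rangle\ge f(z)-f(u)+\frac\lambda4\|z-u\|^2-3L\|b-z\|. \tag{14}
$$

To see this, let $y=(z+u)/2$ and write $b-u=2(b-y)-(b-z)$. Then use $\langle g,b-y\rangle\ge f(z)-L\|b-z\|-f(y)$ and strong convexity at the midpoint $y$.

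**Theorem 3.** With the stepsizes (13) and $q$ as in (5), Algorithm 1 satisfies

$$
\mathcal R_T\le\frac{mR^2}{2\alpha_1}+CmL^2\Lambda\sum_{t=1}^T\alpha_t,\qquad\Lambda=M+\frac{qn^2}{\epsilon^2}.
$$

For $\lambda=0$, the choice $\alpha_1=R/(L\sqrt{\Lambda T})$ gives $O(mLR\sqrt{\Lambda T})$. For $\lambda>0$, the choice $\alpha_1=2/(\lambda M)$ gives $O\big(\frac{mL^2}\lambda\Lambda\log(e+T/M)\big)$.

*Proof.* Fix the best comparator $u$, and put $U_t=\frac1m\sum_i\mathbb E\|w_t^i-u\|^2$. By nonexpansiveness and (5),

$$
U_{t+1}\le U_t+qns_t^2+\alpha_{t+1}^2L^2-\frac{2\alpha_{t+1}}m\sum_i\mathbb E\langle g_t^i,b_t^i-u\rangle.
$$

Apply (14) with $z=w_t^i$. With $\Delta_t=\mathbb E\max_i\|w_t^i-\bar w_t\|$, we have

$$
\frac1m\sum_i\mathbb E\|b_t^i-w_t^i\|\le2\Delta_t+s_t\sqrt{qn}.
$$

Replacing $w_t^i$ by $w_t^j$ in the loss costs at most $2L\Delta_t$. By (13), it follows that

$$
\frac1m\sum_i\mathbb E[f_t^i(w_t^j)-f_t^i(u)]\le\frac{U_t}{2\alpha_t}-\frac{U_{t+1}}{2\alpha_{t+1}}+\frac{qns_t^2}{2\alpha_{t+1}}+\frac{\alpha_tL^2}2+8L\Delta_t+3Ls_t\sqrt{qn}.
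$$

We have $\alpha_t\le2\alpha_{t+1}$ and $\kappa\sqrt{qnM}\le M+qn\kappa^2$. By (7), the last four terms total at most $CL^2\Lambda\alpha_t$. Sum over $t$. $\blacksquare$

Both terms of $\Lambda$ are necessary.

**Theorem 4.** Let $n\ge2$ and $\lambda R\le L/8$. Let the stepsizes be nonincreasing, with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. For Algorithm 1, write

$$
\Lambda^*=\liminf_{T\to\infty}\frac{\mathcal R_T}{mL^2\sum_{t\le T}\alpha_t}.
$$

1. Take any oblivious network with $q_i(t)\ge q_0$ for all $i,t$, and suppose $q_0n(n-1)\ge7\epsilon^2$. There are a set $W$ and one loss, shared by all learners and rounds, for which
$$\Lambda^*\ge\frac{q_0n(n-1)}{108\,\epsilon^2}.$$
2. On the slow path with $\eta\le1/6$, there is an instance with $\Lambda^*\ge cM$.

In particular, some instance on the slow path has $\Lambda^*\ge c(M+n^2/\epsilon^2)$.

*Proof.* Put $\rho=R/2$, and define

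$$
f_0(z)=\frac L{16}\|z\|+\lambda\int_0^{\|z\|}\min\{y,\rho\}\,dy.
$$

This function is convex and $L/8$-Lipschitz. It is $\lambda$-strongly convex on the ball $B_\rho$ of radius $\rho$ about the origin. In both examples, $W\subseteq B_\rho$ and $\sum_if_t^i=mf_0$. Hence

$$
\mathcal R_T\ge\frac{mL}{16}\sum_{t\le T}\mu_t,\qquad\mu_t=\frac1m\sum_i\mathbb E\|w_t^i\|. \tag{15}
$$

We first show that the boundary of the ball has little effect. Let $z^i=b_t^i-\alpha_{t+1}g_t^i$. Then $\|z^i\|\le X_i+Z_i$, where

$$
X_i=\sum_ja_{ij}(t)\|w_t^j\|\le\rho,\qquad Z_i=s_t\|(A_t\xi_t)^i\|+L\alpha_t.
$$

These two variables are independent, and $(X_i+Z_i-\rho)_+\le Z_i(X_i+Z_i)/\rho$. So, for some $B$ independent of $t$,

$$
e_t:=\frac1m\sum_i\mathbb E(\|z^i\|-\rho)_+\le B\alpha_t(\mu_t+\alpha_t). \tag{16}
$$

In each example, we will find $\beta\in(0,1)$, $a>0$ and numbers $|H_t|\le\mu_t$ with

$$
H_{t+1}\ge\beta H_t+a\alpha_{t+1}-e_t. \tag{17}
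$$

Summing gives $(1-\beta)\sum_{t\le T}\mu_t\ge a\sum_{t\le T}\alpha_{t+1}-\sum_{t\le T}e_t-2\rho$. Since $\alpha_t\to0$, (16) shows that for every $\chi>0$ we have $\sum e_t\le\chi\sum(\mu_t+\alpha_t)+O(1)$. Since $\sum\alpha_t$ diverges, (15) then gives

$$
\Lambda^*\ge\frac a{16L(1-\beta)}. \tag{18}
$$

*Part 1.* Let $\omega=\kappa\sqrt{q_0(n-1)/6}\ge3$ and $\theta=3/\omega\le1$. Take $W=\mathcal C_\theta\cap B_\rho$ and $f_t^i=f_0$.

The projection onto $W$ is the projection onto the cone followed by radial truncation. Indeed, let $y$ be the projection of $z$ onto the cone, and let $y'$ be its truncation. The vector $z-y$ lies in the polar cone and is orthogonal to $y'$. Thus, for $x\in W$,

$$
\langle z-y',x-y'\rangle=\langle z-y,x\rangle+\langle y-y',x-y'\rangle\le0.
$$

Also, $\|y-y'\|\le(\|z\|-\rho)_+$.

Let $H_t=\mathbb E\bar w_t[1]$. The average of $\mathbb Ez^i[1]$ over $i$ is at least $H_t-L\alpha_{t+1}$. By (12), $\mathbb E\|z_\perp^i\|\ge(\omega-1)L\alpha_{t+1}$. Since $\theta(\omega-1)\ge2$, inequality (11) gives

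$$
H_{t+1}\ge\frac{H_t+L\alpha_{t+1}}{1+\theta^2}-e_t.
$$

By (18), $\Lambda^*\ge1/(16\theta^2)=\omega^2/144$, which is the stated bound.

*Part 2.* Take $W=B_\rho$ and $f_t^i(z)=f_0(z)-\frac L2v_iz[1]$, with $v$ and $\gamma$ from (8). Then

$$
-\frac1m\sum_iv_ig_t^i[1]\ge\frac L4-\frac L8=\frac L8.
$$

Hence $h_t=\frac1m\sum_iv_i\,\mathbb Ew_t^i[1]$ satisfies

$$
h_{t+1}\ge(1-\gamma\mathbf 1_{\{N\mid t\}})h_t+L\alpha_{t+1}/8-e_t.
$$

Put $\beta=(1-\gamma)^{1/N}$ and $H_t=\beta^{(t-1)\bmod N}h_t$. The multipliers lie in $[1/2,1]$, so (17) holds with $a=L/16$. Finally, $1-\beta\le2\gamma/N\le20/M$, and (18) applies.

For the last assertion, note that the slow path has $q_i(t)\ge1/4$. If the condition of Part 1 fails for $q_0=1/4$, then $n^2/\epsilon^2\le56$, and Part 2 suffices. $\blacksquare$

Part 1 covers the stepsize $1/(\lambda t)$ used in [1]. With all other parameters fixed, it makes the coefficient of $\log T$ grow like $1/\epsilon^2$. Theorem 2 of [1] asserts a coefficient $O(1/\epsilon)$, so it is false for small $\epsilon$.

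If every learner averages $d$ messages equally, then $q=q_0=1/d$. The privacy terms in Theorems 3 and 4 then match at $n^2/(d\epsilon^2)$. Only the averaging done before the next projection reduces this term.

Smaller stepsizes do not avoid the lower bound.

**Corollary 1.** Let $\lambda>0$, $R=L/(8\lambda)$, $n\ge2$ and $\eta\le1/6$. For every nonincreasing stepsize sequence tending to zero, Algorithm 1 on the slow path satisfies

$$
\limsup_{T\to\infty}\frac{\sup_{W,f}\mathcal R_T}{\log T}\ge c\,\frac{mL^2}\lambda\Big(M+\frac{n^2}{\epsilon^2}\Big).
$$

*Proof.* If $t\alpha_t\ge1/(64\lambda)$ for all large $t$, apply Theorem 4. Otherwise there are arbitrarily large $T$ with $T\alpha_T\le1/(64\lambda)$.

For such $T$, take $W=B_\rho$. Use $f_0$ for $T$ rounds, and then $f_0(z)\pm\frac{7L}8z[1]$ for $T$ rounds, with one uniformly random sign. By (6), for large $T$ and $T<t\le2T$,

$$
\mathbb E\|\bar w_t-\bar w_{T+1}\|\le L\alpha_T(\kappa\sqrt{nT}+T)\le\rho/2.
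$$

Since $\bar w_{T+1}$ is independent of the sign and $f_0\ge0$, the expected total loss, averaged over the predicting learner, is at least $-\frac7{16}mL\rho T$. The comparator $(\mp\rho,0,\dots,0)$ has total loss at most $-\frac58mL\rho T$. So for one sign, $\mathcal R_{2T}\ge\frac3{16}mL\rho T$. $\blacksquare$

## 5 Application to Private Distributed Dual Averaging

The cone examples work because projected points are fed back into the network. Dual averaging [6], [7] averages unprojected vectors and projects only to make a prediction. The unconstrained bounds of Theorem 2 then apply for every feasible set.

> **Algorithm 2: Private distributed dual averaging**
>
> Set $y_1=0$. In round $t$, each learner $i$:
> 1. predicts with $w_t^i=\mathrm{Pro}[\alpha_ty_t^i]$ and takes $g_t^i\in\partial f_t^i(w_t^i)$;
> 2. broadcasts $z_t^i=y_t^i-g_t^i+\frac\lambda2w_t^i+\kappa L\xi_t^i$;
> 3. sets $y_{t+1}^i=\sum_ja_{ij}(t)z_t^j$.

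### 5.1 Privacy Analysis for Algorithm 2

**Lemma 7.** Algorithm 2 is $\epsilon$-differentially private, also on adaptive networks.

*Proof.* Earlier broadcasts determine $y_t$ and $w_t$. So changing $f_t^i$ changes only one conditional factor in the density of the transcript. That factor is a Laplace density of scale $2\sqrt nL/\epsilon$, and its center moves by at most $2\sqrt nL$ in the $\ell_1$ norm. $\blacksquare$

### 5.2 Regret Analysis for Algorithm 2

**Theorem 5.** With the stepsizes (13), Algorithm 2 satisfies the regret bounds of Theorem 3 with

$$
\Lambda=\begin{cases}M+\dfrac{n^2}{m\epsilon^2}&\text{on oblivious networks},\\[3mm]M+\dfrac{n^2}{m\epsilon^2}+\dfrac{\sqrt{nM}}\epsilon&\text{on adaptive networks}.\end{cases}
$$

Conversely, let $0<\lambda R\le L/8$, $m\ge m_0$ and $\eta\le\eta_0$. Then Algorithm 2 has an instance on an adaptive network with $\Lambda^*\ge c\sqrt{nM}/\epsilon-CM$.

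*Proof.* Write $y_t=\kappa Lx_t+d_t$, where $x_t$ is the unconstrained noise process. The remainder satisfies $d_1=0$ and

$$
d_{t+1}=A_t\big(d_t-g_t+\tfrac\lambda2w_t\big).
$$

Each row of $-g_t+\frac\lambda2w_t$ has norm at most $3L$. By (3), for every outcome,

$$
\|d_t^i-\bar d_t\|\le3L\sum_{r<t}\|p^i(t,r)\|_1\le CLM. \tag{19}
$$

Put $u_t=\mathrm{Pro}[\alpha_t\bar y_t]$. Then $\mathbb E\|w_t^i-u_t\|\le L\alpha_t(\kappa D+CM)$.

Since averaging preserves the mean, $u_t$ minimizes $\|z\|^2/(2\alpha_1)+\sum_{r<t}\ell_r(z)$ over $W$, where

$$
\ell_r(z)=\langle\bar g_r-\kappa L\bar\xi_r,z\rangle+\frac\lambda{4m}\sum_i\|z-w_r^i\|^2.
$$

The standard be-the-leader induction gives $\sum_t[\ell_t(u_{t+1})-\ell_t(u)]\le R^2/(2\alpha_1)$ for all $u\in W$. Strong convexity of the minimized function gives $\|u_t-u_{t+1}\|\le\alpha_{t+1}\|\nabla\ell_t(u_t)\|$. The noise $\xi_t$ is independent of $u_t,w_t,g_t$, so

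$$
\mathbb E\sum_t[\ell_t(u_t)-\ell_t(u)]\le\frac{R^2}{2\alpha_1}+L^2\Big(9+\frac{n\kappa^2}m\Big)\sum_t\alpha_t.
$$

The same independence and (14), with $b=z=w_t^i$, give

$$
\frac1m\sum_i\mathbb E[f_t^i(w_t^j)-f_t^i(u)]\le\mathbb E[\ell_t(u_t)-\ell_t(u)]+3L\max_i\mathbb E\|w_t^i-u_t\|.
$$

The regret coefficient is therefore $O(M+n\kappa^2/m+\kappa D)$. Theorem 2 and the inequality $\kappa\sqrt{Mn/m}\le M+n\kappa^2/m$ prove both upper bounds.

For the converse, take $W=B_\rho$, all losses equal to $f_0$, and the sorting network for $x_t$. For these fixed losses, the network can compute $x_t+\xi_t$ from the broadcasts. Since $\|w_t^i\|=\min\{\alpha_t\|y_t^i\|,\rho\}$,

$$
\|w_t^i\|+\|w_t^j\|\ge\min\{\alpha_t\|y_t^i-y_t^j\|,\rho\}\ge\alpha_t\|y_t^i-y_t^j\|-\frac{\alpha_t^2}\rho\|y_t^i-y_t^j\|^2.
$$

By (7) and (19), $\mathbb E\|y_t^i-y_t^j\|^2$ is bounded in $t$. Average over $i,j$ and use (19) again:

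$$
2\mu_t\ge L\alpha_t\Big(\frac\kappa m\sum_i\mathbb E\|x_t^i-\bar x_t\|-CM\Big)-O(\alpha_t^2).
$$

By summation by parts, the time average in Lemma 5 may be taken with the nonincreasing, nonsummable weights $\alpha_t$. Inequality (15) completes the proof. $\blacksquare$

The extra term is absorbed by the other two whenever $n\ge m$ or $\epsilon\ge\sqrt{n/M}$. Outside these ranges, it can dominate. For $n=1$, $\epsilon=(mM)^{-1/2}$ and large $m$, the coefficient is $O(M)$ on every oblivious network and $\Omega(\sqrt m\,M)$ on the sorting network.

## 6 Conclusion and Discussion

We have determined how far the disagreement bound and the regret bound of [1] can be improved. The noise term of the disagreement falls from $mM\sqrt n$ to $\sqrt{Mn}$ and no further. The network term of the regret coefficient falls from $mM$ to $M$, and the privacy term must be corrected to $n^2/\epsilon^2$. The projection is what prevents the network from canceling the noise. Once it is moved out of the loop, even an adversary who reads every message adds only a dimension-free term to the disagreement per unit of noise.

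Our lower bounds concern Algorithms 1 and 2. They are not minimax bounds over all private algorithms, which may batch samples or correlate their noise over time. We have not optimized the constants, including $m_0$ and $\eta_0$. Theorem 1 holds for every mixing profile, but we have proved it tight only for the class in Assumption 2. A natural next problem is to find the exact cost of adaptivity when the adversary may only relabel the nodes of one given graph.
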